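\documentclass[aps,prapplied,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\kl}{\mathrm{kl}_{+}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{A Corrected Learning Guarantee for Quantum AdaBoost with an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Adaptive boosting (AdaBoost) turns weak variational quantum classifiers into a stronger one. Wang, Wang, Qi, and Dong stated a bound on its prediction error whose complexity term depends on the sample size $n$ and the number $K$ of trainable gates, but not on the number $T$ of boosting rounds. We show by a counterexample that this statement is false, so it cannot be proved in full generality. We then prove their inequality exactly as printed when $T\le 3$ or $KT^6\log^4 n\le n$, and for all $n$ and $T$ when $K$ is replaced by $KT$, the number of trainable gates in the whole ensemble. This replacement is necessary up to logarithmic factors. The proof needs no Rademacher complexity, covering numbers, or chaining, and the only result it quotes is Hoeffding's inequality. Its main observation is that the slack in the usual training error bound pays for a crude union bound.
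\end{abstract}

\maketitle

\section{Introduction}

A classifier is useful only if it predicts well on unseen data. Classifiers built from shallow parameterized quantum circuits (PQCs) often fail to fit even the training data, and AdaBoost~\cite{FS} remedies this by taking a weighted vote of many of them. Since a vote is more expressive than its members, one has to ask how much generalization is lost.

Wang \emph{et al.}~\cite[Theorem 1]{WWQD} proposed the following answer. Run binary AdaBoost for $T$ rounds on $n$ samples, using a PQC with $K$ trainable gates, and let $\epsilon_t$ be the weighted error in round $t$. They assert that, with probability at least $1-\delta$, the prediction error of the output $h$ satisfies
\begin{equation}\label{claim}
R(h)\le e^{-2\sum_{t=1}^{T}(\frac12-\epsilon_t)^2}+12\sqrt{\frac{K\log 7K}{n}}+4\sqrt{\frac Kn}+\sqrt{\frac{\log\frac1\delta}{2n}}.
\end{equation}
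Their argument uses nine lemmas and passes through Rademacher complexity, contraction, diamond-norm covering numbers, and a chaining argument adapted from Ref.~\cite{Caro}. The conclusion has been used in later work~\cite{WWW}. We know of no other proposed proof and of no earlier correction.

The closest classical result is due to Freund and Schapire~\cite{FS}, who follow Baum and Haussler~\cite{BH} in counting the labelings that a vote of $T$ classifiers can produce. For a single polynomially parameterized classifier, such counts come from Warren's theorem~\cite{Warren,GJ}, which Caro and Datta applied to quantum circuits~\cite{CD}. A union bound over labelings leaves a factor $\sqrt{\log n}$ that is absent from Eq.~(\ref{claim}), and the standard way to remove it is again chaining. Bounds independent of $T$ are also known~\cite{SFBL,KP,Hog}, including for noisy PQCs~\cite{LPKD}, but they depend on a margin or on a lower bound for $\frac12-\epsilon_t$.

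In this paper we show that Eq.~(\ref{claim}) fails when $T$ is unrestricted, and we give an elementary proof of a corrected guarantee. The proof recovers Eq.~(\ref{claim}) unchanged for every fixed $K$ and $T$ once $n$ is large enough. It also recovers Eq.~(\ref{claim}) for all parameters if $K$ is read as the number of trainable gates in the ensemble. Chaining is avoided because the first term of Eq.~(\ref{claim}) overestimates the training error. Unless that term is close to $0$ or $1$, the excess absorbs the $\log n$ of the union bound. Close to $0$ or $1$, the small variance does the same job.

Section~\ref{setting} fixes the model, Section~\ref{main} states the guarantee, and Section~\ref{limits} states the counterexample. Section~\ref{conclusion} closes with an open question. The proofs are in the Appendices.

\section{\label{setting}Quantum Classifier and Quantum AdaBoost}

\subsection{Quantum Classifier}

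We use the model of Ref.~\cite{WWQD}. The training set $S=\{(\bx_i,y_i)\}_{i=1}^n$ consists of independent draws from a distribution $\mathcal D$, with labels $y_i\in\{-1,+1\}$. Each input $\bx$ is presented as a quantum state $\rho(\bx)$. The PQC is
\[
U(\bt)=V_Ke^{-i\theta_KP_K/2}\cdots V_1e^{-i\theta_1P_1/2}V_0,
\]
where the $P_k$ are Pauli tensor products and the $V_k$ are fixed gates. With $Z$ the Pauli operator on the measured qubit, the base classifiers are
\[
h_{\bt}(\bx)=\sgn f_{\bt}(\bx),\qquad f_{\bt}(\bx)=\Tr\left[ZU(\bt)\rho(\bx)U^\dagger(\bt)\right],
\]
where $\sgn 0=0$. The prediction error of a classifier $h$ is $R(h)=\mathbb P_{(\bx,y)\sim\mathcal D}[h(\bx)\ne y]$. Its training error $\widehat R_S(h)$ is the fraction of $S$ on which $h(\bx_i)\ne y_i$. Logarithms are natural.

\subsection{Quantum AdaBoost}

Binary quantum AdaBoost~\cite[Algorithm 2]{WWQD} starts from the weights $\mathcal D_1(i)=1/n$. In round $t=1,\dots,T$, a training routine supplies a base classifier $h_t=h_{\bt_t}$ with
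\[
\epsilon_t=\sum_{i=1}^n\mathcal D_t(i)\,\I_{h_t(\bx_i)\ne y_i}<\frac12,
\]
and the algorithm sets
\[
\alpha_t=\frac12\log\frac{1-\epsilon_t}{\epsilon_t},\qquad
Z_t=2\sqrt{\epsilon_t(1-\epsilon_t)},\qquad
\mathcal D_{t+1}(i)=\frac{\mathcal D_t(i)\,e^{-\alpha_ty_ih_t(\bx_i)}}{Z_t}.
\]
The output is $h=\sgn\sum_t\alpha_th_t$. The training routine is any measurable, possibly randomized, procedure. If $\epsilon_t=0$, then $h_t$ makes no training errors, and the algorithm stops and returns it. Summing over the rounds performed, we write
\[
\gamma_t=\tfrac12-\epsilon_t,\qquad p=e^{-2\sum_t\gamma_t^2}.
\]

\section{\label{main}Learning Guarantee for Binary Quantum AdaBoost}

Our main result is the following. It is proved in Appendix~\ref{proofmain}.

\begin{theorem}\label{th1}
Fix $K,T,n\ge1$ and $0<\delta<1$. For every PQC with $K$ trainable gates, every distribution, and every training routine, the output of binary quantum AdaBoost satisfies
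\begin{equation}\label{bound}
R(h)\le e^{-2\sum_{t}(\frac12-\epsilon_t)^2}+\Gamma+\sqrt{\frac{\log\frac1\delta}{2n}}
\end{equation}
with probability at least $1-\delta$, where one may take
\begin{enumerate}
\item[(i)] $\Gamma=6\sqrt{KT\log(7KT)/n}$ in all cases;
\item[(ii)] $\Gamma=12\sqrt{K/n}$ if $KT^6\log^4n\le n$.
\end{enumerate}
\end{theorem}

The first and last terms of Eq.~(\ref{bound}) are those of Eq.~(\ref{claim}), with the same constants. Part (i) therefore gives Eq.~(\ref{claim}) with $KT$ in place of $K$, and part (ii) gives Eq.~(\ref{claim}) itself whenever $KT^6\log^4n\le n$. Part (i) also gives Eq.~(\ref{claim}) itself for all $n$ when $T\le3$, because $96\sqrt{\log 7}>119$ and hence
\[
36\,T\log 7KT\le108\log 7K+119\le\left(12\sqrt{\log 7K}+4\right)^2 .
\]

The theorem also covers noisy circuits. The proof uses the gates $V_k$ only as fixed linear maps on Hermitian matrices, so they may be replaced by arbitrary fixed quantum channels.

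\section{\label{limits}Dependence on the Number of Boosting Rounds}

The next theorem, proved in Appendix~\ref{proofcounter}, shows that $T$ cannot be removed from Theorem~\ref{th1}. The circuit is one layer of single-qubit rotations followed by CNOT gates, and the data are product states.

\begin{theorem}\label{th2}
For integers $b\ge1$ and $m\ge8$, let $K=bm$, $T=2^{m+2}$, and $n=b\,2^{m-3}$. There are a PQC with $K$ trainable gates, a distribution with deterministic labels, and a training routine such that, with probability greater than $\frac17$, all $T$ rounds have $0<\epsilon_t<\frac12$ and
\[
e^{-2\sum_{t=1}^T(\frac12-\epsilon_t)^2}\le e^{-4},\qquad R(h)\ge\frac14 .
\]
\end{theorem}

Take $b=1$, $m=25$, and $\delta=0.1$, so that $K=25$, $n=2^{22}$, and $T=2^{27}$. On the event in Theorem~\ref{th2}, the right side of Eq.~(\ref{claim}) is less than $0.019+0.067+0.010+0.001<\frac14$. Thus Eq.~(\ref{claim}) fails with probability greater than $\delta$.

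Every instance of Theorem~\ref{th2} has $n\ge32$, so for $\delta=0.1$ the last term of Eq.~(\ref{bound}) is below $0.19$. Any valid $\Gamma$ must then exceed $0.04$. Since $n\ge KT/(32\log_2T)$, a complexity term of the form $C(K,T)/\sqrt n$ needs $C(K,T)=\Omega(\sqrt{KT/\log T})$ along this family. Among terms of this form, Theorem~\ref{th1}(i) is optimal up to logarithmic factors.

Two steps of the argument in Ref.~\cite{WWQD} are invalid. Its Appendix~B applies contraction with the zero-one loss as a $1$-Lipschitz function. A normalized vote can take values arbitrarily close to $0$, where this loss jumps. Its Appendix~C replaces $\sgn f_{\bt}$ by $f_{\bt}$ inside a Rademacher average. Mixing every input with the maximally mixed state shrinks $f_{\bt}$ by an arbitrary factor while preserving its sign, so the two averages differ in general.

\section{\label{conclusion}Conclusion}

A learning guarantee for quantum AdaBoost without a $\log n$ factor follows from a count of error patterns, Hoeffding's inequality, and one extra Taylor term in the training error bound. The bound of Ref.~\cite{WWQD} holds for $T\le[n/(K\log^4n)]^{1/6}$ and can fail for $T$ of order $(n/K)\log(n/K)$. We leave open where between these scales it first fails.

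\appendix
\section*{Appendices}

Appendix~\ref{lemmas} gives three lemmas, from which Appendix~\ref{proofmain} deduces Theorem~\ref{th1}. The counting lemma is proved in Appendix~\ref{proofcount}. Appendix~\ref{proofcounter}, which is independent of the others, proves Theorem~\ref{th2}.

\section{\label{lemmas}Technical Lemmas}

The first lemma is the training error calculation of Ref.~\cite{FS} with the fourth-order term retained. That the classical bound discards this term is also noted in Ref.~\cite{Bal}.

\begin{lemma}\label{train}
The training error $r=\widehat R_S(h)$ of AdaBoost satisfies $p-r\ge r(1-p)^2/T$.
\end{lemma}

\begin{proof}
If some $\epsilon_t=0$, then $r=0$ and the claim is clear. Otherwise, induction on $t$ gives
\[
\sum_i\mathcal D_{t+1}(i)\le\frac{(1-\epsilon_t)e^{-\alpha_t}+\epsilon_te^{\alpha_t}}{Z_t}=1,
\]
with equality throughout if no base classifier outputs $0$. A point misclassified by $h$ has $y_i\sum_t\alpha_th_t(\bx_i)\le0$, so $\mathcal D_{T+1}(i)\ge1/(n\prod_tZ_t)$. Using $\log(1-x)\le-x-x^2/2$, we obtain
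\[
r\le\prod_tZ_t=\prod_t\sqrt{1-4\gamma_t^2}\le p\,e^{-4\sum_t\gamma_t^4}.
\]
By the Cauchy--Schwarz inequality, $4\sum_t\gamma_t^4\ge(\log p)^2/T\ge(1-p)^2/T$. Hence $p\ge re^{(1-p)^2/T}\ge r+r(1-p)^2/T$.
\end{proof}

For $r,u\in[0,1]$, define
\begin{equation}\label{kl}
\kl(r,u)=\int_0^u\frac{\max\{x-r,0\}}{x(1-x)}\,{\rm d}x\in[0,\infty].
\end{equation}
This is zero for $u\le r$, and it is the relative entropy $r\log\frac ru+(1-r)\log\frac{1-r}{1-u}$ for $u>r$. The integrand is the positive part of the increasing function $\frac{1-r}{1-x}-\frac rx$, so $\kl(r,u)$ is convex and nondecreasing in $u$.

Let $\bar\xi$ be the average of $n$ independent $\{0,1\}$-valued variables, not necessarily identically distributed, and let $u=\E\bar\xi$. Hoeffding's inequality~\cite[Theorem 1]{Hoeffding} states that $\mathbb P[\bar\xi\le r]\le e^{-n\,\kl(r,u)}$. Since $\bar\xi$ takes at most $n+1$ values, it follows that
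\begin{equation}\label{moment}
\E\,e^{n\,\kl(\bar\xi,u)}\le n+1 .
\end{equation}

The \emph{error pattern} of a classifier $h$ on labeled points $(\bx_i,y_i)_{i=1}^N$ is the vector $(\I_{h(\bx_i)\ne y_i})_{i=1}^N$. The second lemma is a union bound over error patterns. It combines a large ghost sample, as used by Devroye~\cite{Devroye} and Catoni~\cite{Catoni}, with the estimate~(\ref{moment}) familiar from PAC-Bayesian analysis~\cite{Seeger}.

\begin{lemma}\label{union}
Suppose that a learning rule selects $h$ from a class with at most $G$ error patterns on any $n^2$ labeled points. Then, with probability at least $1-\delta$,
\[
n\,\kl\left(\widehat R_S(h),(1-\tfrac1n)R(h)\right)\le\log\frac{(n+1)G}{\delta}.
\]
\end{lemma}

\begin{proof}
Generate $S$ by drawing an $n\times n$ array $A$ of independent samples from $\mathcal D$ and then choosing one entry from each row, uniformly and independently. Let $\widehat R_A(h)$ be the error rate on the whole array. The $n^2-n$ unchosen entries are independent of $(S,h)$, so $\E[\widehat R_A(h)\mid S,h]\ge(1-\frac1n)R(h)$. By monotonicity and Jensen's inequality,
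\[
\E\,e^{n\,\kl(\widehat R_S(h),(1-1/n)R(h))}\le\E\,e^{n\,\kl(\widehat R_S(h),\widehat R_A(h))}.
\]
Now condition on $A$. For each fixed error pattern on $A$, the $n$ chosen bits are independent, and their average has expectation equal to the error rate of that pattern on $A$. Summing Eq.~(\ref{moment}) over the patterns bounds the right side by $(n+1)G$. Markov's inequality completes the proof.
\end{proof}

The third lemma, proved in Appendix~\ref{proofcount}, is the only place where the circuit enters.

\begin{lemma}\label{count}
On any $N$ labeled points, the classifiers $\sgn\sum_{t=1}^T\alpha_th_{\bt_t}$, with $\alpha_t\in\mathbb R$ and $\bt_t\in\mathbb R^K$, have at most $(4KN+1)^{2KT}(2N+1)^T$ error patterns.
\end{lemma}

\section{\label{proofmain}Proof of Theorem~\ref{th1}}

\begin{proof}
We may assume $n\ge13K$, since otherwise $\Gamma>1$. Put $M=KT$ and $L=9M\log n$. Lemma~\ref{count} with $N=n^2$ gives
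\[
(n+1)G\le\left[2n\,(5Kn^2)^2\,3n^2\right]^M=(150K^2n^7)^M\le e^L .
\]
Write $r=\widehat R_S(h)$ and $u=(1-\frac1n)R(h)$, and define $\tau,B>0$ by
\[
\tau=\sqrt{\frac{\log\frac1\delta}{2n}},\qquad
nB^2=\min\left\{\frac L2,\ \left(\frac{256\,T^2L^4}{n}\right)^{1/3}\right\}.
\]
By Lemma~\ref{union}, with probability at least $1-\delta$,
\begin{equation}\label{event}
\kl(r,u)\le \frac Ln+2\tau^2 .
\end{equation}

We claim that Eq.~(\ref{event}) forces $u\le p+B+\tau$. Suppose not, and put $s=p+B<1$ and $\Delta=s-r$. Lemma~\ref{train} gives $B\le\Delta\le1$ and
\[
r(1-s)\le\sqrt{r}\,(1-p)\le\sqrt{T\Delta}.
\]
For $x\in[r,s]$ we therefore have
\[
x(1-x)=r(1-s)+r(s-x)+(x-r)(1-x)\le\sqrt{T\Delta}+\Delta\le2\sqrt{T\Delta}.
\]
Also $x(1-x)\le\frac14$ everywhere. So the interval $[r,s]$ contributes to the integral~(\ref{kl}) at least
\[
\frac{\Delta^2}{2}\max\left\{4,\frac1{2\sqrt{T\Delta}}\right\}\ge\max\left\{2B^2,\frac{B^{3/2}}{4\sqrt T}\right\}=\frac Ln,
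\]
where the equality is the definition of $B$. The interval $[s,u]$ contributes at least $\int_s^u4(x-s)\,{\rm d}x>2\tau^2$. This contradicts Eq.~(\ref{event}) and proves the claim. Thus
\[
R(h)\le p+B+\frac1n+\tau .
\]

It remains to check that $B+\frac1n\le\Gamma$. We have $\frac1n\le\frac1{3\sqrt n}$ and
\begin{equation}\label{cube}
(nB^2)^3\le6^8\,T^2M^4\,\frac{\log^4n}{n}.
\end{equation}
Under the hypothesis of (ii), the right side is at most $6^8K^3\le(121K)^3$. Hence $B\le11\sqrt{K/n}$, and (ii) follows.

For (i), put $\ell=\log7M$, so that $1\le\ell\le2M$. Since $\sqrt{32}+\frac13<6$, it suffices to show $nB^2\le32M\ell$. If $n\le(7M)^7$, then $nB^2\le L/2\le32M\ell$. If $n>(7M)^7$, we use that $(\log^4n)/n$ decreases for $n\ge e^4$. Then Eq.~(\ref{cube}) and $T\le M$ give
\[
(nB^2)^3\le6^8M^6\frac{(7\ell)^4}{(7M)^7}=\frac{6^8\ell^4}{343M}\le(32\ell)^3 .\qedhere
\]
\end{proof}

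\section{\label{proofcount}Proof of Lemma~\ref{count}}

We need only a weak form of Warren's bound~\cite{Warren}, which has a short direct proof. The perturbation by high powers comes from the critical point method of real algebraic geometry~\cite{BPR}.

\begin{lemma}\label{poly}
Let $g_1,\dots,g_N$ be real polynomials of degree at most $d$ in $v$ variables, with $d\ge1$. As $z$ ranges over $\mathbb R^v$, the pattern $(\I_{g_i(z)>0})_{i=1}^N$ takes at most $(2dN+1)^v$ values.
\end{lemma}

\begin{proof}
Choose a witness point for each pattern. Let $\eta>0$ be smaller than every positive value taken by a $g_i$ at a witness. At each witness, $g_i-\eta$ is then nonzero, and it is positive exactly when $g_i$ is. Put $D=2dN$ and
\[
Q(z)=\prod_{i=1}^N(g_i(z)-\eta)^2-\lambda\Big(1+\sum_{j=1}^vz_j^{D+2}\Big),
\]
with $\lambda>0$ so small that $Q>0$ at every witness.

The set $\{Q\ge0\}$ is compact, and no $g_i-\eta$ vanishes on it. The signs of the $g_i-\eta$ are thus constant on each of its connected components, so distinct witnesses lie in distinct components. On the component of a witness, $Q$ attains a positive maximum, which is a local maximum in $\mathbb R^v$. We obtain a finite set $C$ of critical points of $Q$, one for each pattern.

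On $C$, the equation $\partial Q/\partial z_j=0$ expresses $z_j^{D+1}$ as a polynomial of total degree less than $D$. Substituting it into a monomial lowers the total degree. By repeated substitution, every polynomial agrees on $C$ with one of degree at most $D$ in each variable. Every function on the finite set $C$ is the restriction of a polynomial, so comparing dimensions gives $|C|\le(D+1)^v$.
\end{proof}

We now count in two stages, as in Refs.~\cite{BH,FS}.

\begin{proof}[Proof of Lemma~\ref{count}]
For a Pauli tensor product $P$ and a Hermitian matrix $\sigma$,
\[
e^{-i\theta P/2}\sigma e^{i\theta P/2}=\frac{\sigma+P\sigma P}{2}+\cos\theta\,\frac{\sigma-P\sigma P}{2}+\sin\theta\,\frac{i(\sigma P-P\sigma)}{2}.
\]
Hence each $f_{\bt}(\bx_i)$ is a real polynomial of degree at most $K$ in the $2K$ quantities $\cos\theta_k,\sin\theta_k$. The vector $(h_{\bt}(\bx_i))_{i=1}^N$ is determined by which of the $2N$ polynomials $\pm f_{\bt}(\bx_i)$ are positive. By Lemma~\ref{poly} it takes at most $(4KN+1)^{2K}$ values, so the matrix $(h_{\bt_t}(\bx_i))_{t,i}$ takes at most $(4KN+1)^{2KT}$ values.

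Fix this matrix. The vote is correct on the $i$th point exactly when the linear form $\sum_t\alpha_ty_ih_{\bt_t}(\bx_i)$ in $\alpha_1,\dots,\alpha_T$ is positive. By Lemma~\ref{poly} again, at most $(2N+1)^T$ error patterns arise from each matrix.
\end{proof}

\section{\label{proofcounter}Proof of Theorem~\ref{th2}}

The construction joins two known ideas. Parities correlate with every labeling under every weighting, a property of Hadamard matrices used for boosting in Ref.~\cite{AGHM}. On the other hand, no learner can predict a random labeling on unseen points.

\begin{proof}
Encode $\bx\in\{0,1\}^K$ in $K$ qubits, with qubit $k$ in the state $|0\rangle$ if $x_k=0$ and $|+\rangle$ if $x_k=1$. Apply $e^{-i\theta_kY/2}$ to qubit $k$ for each $k$. Then apply a CNOT from every other qubit to the first, and measure $Z$ on the first. This measures $Z^{\otimes K}$ on the rotated state, so
\[
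f_{\bt}(\bx)=\prod_{k:\,x_k=0}\cos\theta_k\prod_{k:\,x_k=1}(-\sin\theta_k).
\]
Given $\ba\in\{0,1\}^K$, set $\theta_k=\pi/4$ if $a_k=1$ and $\theta_k=7\pi/4$ otherwise. Then $h_{\bt}$ is the parity $\chi_{\ba}(\bx)=(-1)^{\ba\cdot\bx}$. The training routine returns a parity of least weighted error, breaking ties in a fixed order.

Split the $K$ coordinates into $b$ blocks of length $m$. Let $\mathcal X_j$ consist of the $q=2^{m-1}$ strings that vanish outside block $j$ and have a $1$ in its first position. The input is uniform on $\mathcal X=\bigcup_j\mathcal X_j$, which has $bq=4n$ elements. Its label is $c(\bx)$, for a function $c:\mathcal X\to\{-1,+1\}$ chosen below.

We first bound the weighted errors for arbitrary $c$ and $S$. In round $t$, put $w(\bx)=\sum_{i:\,\bx_i=\bx}\mathcal D_t(i)$, a probability distribution on $\mathcal X$. On $\mathcal X_j$, the parity $\chi_{\ba}$ depends only on block $j$ of $\ba$. Averaging over that block and using orthogonality, we get
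\[
\E_{\ba}\Big(\sum_{\bx\in\mathcal X_j}w(\bx)c(\bx)\chi_{\ba}(\bx)\Big)^2=\sum_{\bx\in\mathcal X_j}w(\bx)^2\ge\frac{w(\mathcal X_j)^2}{q}.
\]
Flipping the first bit of the block negates the inner sum, so some choice of the block makes this sum at least $w(\mathcal X_j)/\sqrt q$. The blocks can be chosen separately, and hence $1-2\epsilon_t\ge1/\sqrt q$. If all $T=8q$ rounds are performed, then $p\le e^{-T/(2q)}=e^{-4}$.

Now choose $c$ uniformly at random. Given at most $n$ labeled samples, a fresh input is unseen with probability at least $\frac34$, and its label is then an independent fair sign. This has two consequences. First, $\E R(h)\ge\frac38$, and since $R(h)\le1$ we get $\mathbb P[R(h)\ge\frac14]\ge\frac16$. Second, a fixed parity fits all of $S$ with probability at most $(5/8)^n$. As $m\ge8$ implies $n\ge4K$, the probability that some $\epsilon_t$ vanishes is at most
\[
2^K(5/8)^{4K}\le3^{-K}\le3^{-8}.
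\]
All the asserted properties therefore hold with probability at least $\frac16-3^{-8}>\frac17$ over $c$ and $S$. By averaging, there is a fixed $c$ for which they hold with probability greater than $\frac17$ over $S$.
\end{proof}

\end{document}
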